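# A Volume Test for Regularization in Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer tuned from the data can improve on maximum likelihood at every value of a Gaussian mean if and only if the dimension exceeds two. We determine what replaces this condition in an arbitrary steep exponential family, for the $n^{-2}$ term of the risk. An improvement exists exactly when a series formed from the volumes of the sublevel sets of the expected risk converges, and the sum of the series controls its size. No symmetry, curvature or doubling condition is needed. As a consequence, the answer depends on the expected risk only up to constant factors, even though the risk expansion involves its second and third derivatives. We apply the theory to sub-Gaussian families, entropy regularization, multi-task learning and the linearized Monge–Ampère equation.

## 1 Introduction

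A regularizer of fixed strength typically lowers the risk at some values of the unknown parameter and raises it at others. Liang, Bach, Bouchard and Jordan [20] computed the leading term of this effect and proposed setting the regularization parameters from a preliminary estimate. The outcome varies across their examples. For a Gaussian mean in $\mathbb R^d$, a rescaled plugin regularizer helps at every nonzero mean when $d>2$, in agreement with James and Stein [15]. For a coin, their plugin regularizer helps only when the coin is strongly biased.

These examples raise two questions: (1) in which models does *some* plugin regularizer help whatever the true parameter is, and (2) which features of the model decide this? The relative risk in [20] is built from second and third derivatives of the expected risk, so one would expect those derivatives to matter. Earlier work translates the first question into an elliptic differential inequality, but decides that inequality explicitly only in one dimension or under additional structure (Section 4).

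We answer both questions for well-specified steep exponential families. The deciding feature is the growth in volume of the set of parameters with excess risk at most $t$, and the derivatives play no role. In particular, if one model can be improved everywhere, so can every model whose excess risk is pointwise smaller. The main idea is that the Fisher information need only be controlled after integration along line segments, where convexity bounds it by values of the risk. Section 2 states the general results, and Section 3 works out their consequences.

## 2 General theory

### 2.1 Notation

As in [20], dots denote derivatives in $\theta$ and $\nabla$ denotes the derivative in $\lambda$. For a rank-3 tensor $T$ and a matrix $M$, let $T[M]_i=\sum_{j,k}T_{ijk}M_{jk}$. We write $|v|$ for the Euclidean norm of a vector and $|K|$ for the volume of a set. Smooth means $C^\infty$.

The letters $c$ and $C$ denote positive constants that depend only on $d$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants, which may depend on the model.

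### 2.2 Setup

Consider a conditional exponential family with a fixed input distribution:
$$p_\theta(y\mid x)=\exp\{\phi(x,y)^\top\theta-A(\theta;x)\},\qquad A(\theta)\overset{\rm def}{=}\mathbb E[A(\theta;X)].$$
The input may be absent. The loss is $-\log p_\theta(y\mid x)$, and the data come from a member of the family.

**Assumption 1** (Smooth model). *The parameter space $\Theta\subseteq\mathbb R^d$ is open and convex. The function $A$ is smooth on $\Theta$ and can be differentiated under the expectation, and the Fisher information $V=\ddot A$ is positive definite.*

**Assumption 2** (Steepness). *$|\dot A(\theta)|\to\infty$ whenever $\theta$ converges to a point of $\partial\Theta$.*

Every minimal regular exponential family satisfies both assumptions.

A *plugin regularizer* consists of smooth functions $r(\lambda,\theta)$ and $f(\theta)$. One computes the maximum likelihood estimate $\hat\theta_n^0$, adds $\frac1n r(f(\hat\theta^0_n),\theta)$ to the empirical risk, and minimizes again near $\hat\theta_n^0$. A constant $f$ gives an ordinary regularizer.

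The *asymptotic relative risk* $\mathbb L$ is the coefficient of $n^{-2}$ in the resulting change of expected risk. In our setting, the expansion in [20, Theorems 2–4 and Proposition 1] reads
$$\mathbb L=\tfrac12\dot r^\top V^{-1}\dot r-\operatorname{tr}\{\ddot rV^{-1}\}-2\mathcal B^\top\dot r-\operatorname{tr}\{\nabla\dot r\,\dot f\,V^{-1}\},\qquad \mathcal B=-\tfrac12V^{-1}\dddot A[V^{-1}]. \tag{1}$$
Everything is evaluated at the true parameter $\theta$ and at $\lambda=f(\theta)$. All of our statistical results concern this coefficient, viewed as a function of $\theta$. We call $-\mathbb L$ the *gain*.

**Definition 1** (Improvable model). *The model is improvable if some plugin regularizer has $\mathbb L\le0$ on all of $\Theta$ and $\mathbb L<0$ somewhere.*

### 2.3 Divergence form of the relative risk

Define the *shrinkage field* $F(\theta)=V(\theta)^{-1}\dot r(f(\theta),\theta)$. To leading order, regularization moves the estimate by $-F/n$. Every smooth field arises in this way, from $r(\lambda,\theta)=\lambda^\top\theta$ and $f=VF$. The last three terms of (1) combine into one.

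**Proposition 1** (Divergence form). *The asymptotic relative risk equals*
$$\mathbb L_F\overset{\rm def}{=}\tfrac12F^\top VF-\operatorname{div}F. \tag{2}$$

Formulas of this type are classical [13, 14, 19]. Appendix A gives the proof. For models without inputs, it also derives (2) directly, without the compact support assumed in [20].

### 2.4 The volume test

Choose any reference parameter and translate it to the origin. Define
$$D(\theta)\overset{\rm def}{=}A(\theta)-A(0)-\dot A(0)^\top\theta,\qquad K_t\overset{\rm def}{=}\{\theta\in\Theta:D(\theta)\le t\}.$$
Thus $D(\theta)$ is the excess risk of $\theta$ when the data come from the reference distribution. Without inputs, it is the cumulant generating function of the centered sufficient statistic.

The sets $K_t$ are bounded and convex. We record their widths, relative to $t$, in the norm
$$\|\xi\|_t\overset{\rm def}{=}\frac1t\sup_{\theta,\theta'\in K_t}\xi^\top(\theta-\theta').$$
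For $s\le t$, convexity gives $K_s\subseteq K_t\subseteq(t/s)K_s$, and hence
$$(s/t)\|\xi\|_s\le\|\xi\|_t\le\|\xi\|_s. \tag{3}$$

Starting from $t_0=t>0$, mark a new level each time the norm has halved in every direction:
$$t_{k+1}\overset{\rm def}{=}\min\{s>t_k:\ \|\xi\|_s\le\tfrac12\|\xi\|_{t_k}\text{ for all }\xi\}. \tag{4}$$
The sequence stops if no such $s$ exists. Otherwise, (3) shows that the minimum is attained and that $t_{k+1}\ge2t_k$. The *volume series* is
$$S(t)\overset{\rm def}{=}\sum_k\rho_k,\qquad \rho_k\overset{\rm def}{=}\frac{t_k}{|K_{t_k}|}. \tag{5}$$

Our main result says that this series decides improvability.

**Theorem 1** (Volume test). *Fix any $t>0$. The model is improvable if and only if $S(t)<\infty$. More precisely:*

*(a) If $S(t)=\infty$, the only $C^1$ field with $\mathbb L_F\le0$ on $\Theta$ is $F=0$.*

*(b) If $S(t)<\infty$, there is a smooth non-random regularizer $\frac1nr(\theta)$ with*
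$$\mathbb L(\theta)=-\frac{c\,e^{-D(\theta)/t}}{|K_t|\,S(t)}\qquad\text{for all }\theta\in\Theta.$$

*(c) Let $k_0=\lceil\log_2(4d+8)\rceil$, and suppose that $t_{k_0}$ exists. If $\mathbb L_F\le0$ on $\Theta$ and $\mathbb L_F\le-\gamma$ on $K_t$, then*
$$\gamma\le \frac{C}{|K_t|\,S(t_{k_0})}.$$

The proof is in Appendices B and C. Three comments help in reading the theorem.

- *The Gaussian case.* Here $K_t$ is a ball of radius $\sqrt{2t}$, so $t_k=4^kt$. The series is a multiple of $\sum_k4^{k(1-d/2)}$, which converges exactly when $d>2$.

- *The size of the gain.* The series $S(t_{k_0})$ is $S(t)$ without its first $k_0$ terms. Apart from those terms and a constant factor, (b) and (c) identify the largest gain that can be guaranteed on $K_t$ without harm elsewhere.

- *The arbitrary choices.* Improvability depends on neither $t$ nor the reference parameter, so the same is true of the convergence of (5).

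Often the levels need not be computed. We say that the model has *unrestricted means* if $\dot A(\Theta)=\mathbb R^d$.

**Corollary 1** (Simplified tests).

*(a) If the means are restricted, the model is improvable.*

*(b) If $\int_1^\infty dt/|K_t|<\infty$, the model is improvable.*

*(c) If the means are unrestricted and $\liminf_{t\to\infty}|K_t|/t<\infty$, the model is not improvable.*

Appendix D contains the proof. If $|K_t|\asymp t^{\delta/2}$ for large $t$, we call $\delta$ the *volume dimension* of the model. A model with unrestricted means and volume dimension $\delta$ is therefore improvable if and only if
$$\delta>2. \tag{6}$$

### 2.5 Comparison of models

It is immediate from (2) that an improvement survives when the Fisher information is decreased at every point. In fact it suffices to decrease the excess risk.

**Theorem 2** (Comparison principle). *Consider two models in $\mathbb R^d$ with $\Theta_2\subseteq\Theta_1$. Suppose that, for some constant $a>0$,*
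$$D_1(\theta)\le a\,(1+D_2(\theta))\qquad\text{for all }\theta\in\Theta_2.$$
*If model 2 is improvable, then so is model 1.*

The proof is in Appendix D. The hypothesis gives no pointwise comparison between $V_1$ and $V_2$, and the two models will generally need different regularizers.

## 3 Applications

We begin with two settings in which the regularizer can be written down: sub-Gaussian families (Section 3.1) and entropy regularization (Section 3.2). We then turn to multi-task learning (Section 3.3) and to a consequence in analysis (Section 3.4).

### 3.1 Sub-Gaussian families

**Setup.** Suppose that $\Theta=\mathbb R^d$ and that the sufficient statistic is sub-Gaussian under one member of the family:
$$D(\theta)\le\tfrac12b(\theta),\qquad b(\theta)\overset{\rm def}{=}\sigma^2|\theta|^2. \tag{7}$$
Other members may have Fisher information much larger than $\sigma^2$. Nevertheless, Theorem 2 shows that the model is improvable when $d\ge3$. We now ask how much of the James–Stein gain $(d-2)^2/(2b)$ survives.

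**Plugin regularization.** Let $\psi(\theta)=\theta^\top\dot D(\theta)$, and penalize the Kullback–Leibler divergence of $p_\theta$ from $p_0$:
$$r(\lambda,\theta)=\lambda\,(\psi(\theta)-D(\theta)).$$
Choose the strength to be $f=2/(y_0+2d/\gamma_d)$, where
$$\begin{aligned} d=3:&\quad\gamma_d=\tfrac12, & y_0&=\tfrac72b-D-\psi,\\ d\ge4:&\quad\gamma_d=\tfrac{(d-2)^2}{d}, & y_0&=\tfrac{2d}{d-2}\,b-\psi. \end{aligned}$$

**Theorem 3** (Sub-Gaussian James–Stein gain). *For $d\ge3$ and every model satisfying (7), this plugin regularizer has*
$$\mathbb L(\theta)\le-\frac{\gamma_d}{1+\sigma^2|\theta|^2}\qquad\text{for all }\theta. \tag{8}$$
*Conversely, suppose that every such model has a plugin regularizer satisfying (8) with $\gamma$ in place of $\gamma_d$. Then $\gamma\le\min\{(d-2)^2/2,\ d-2\}$.*

The proof is in Appendix E. In dimension three, every sub-Gaussian family retains the full Gaussian constant. In high dimension, the best universal constant is asymptotic to $d$, compared with $d^2/2$ for the Gaussian. The explicit regularizer attains it up to a factor $1-2/d$.

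### 3.2 Entropy regularization

**Setup.** Let $H(\theta)=A(\theta)-\theta^\top\dot A(\theta)$ be the expected conditional entropy of the output. Entropy regularization [10] uses $r=\lambda H$ with $\lambda>0$. Liang et al. showed that this hurts in binomial estimation, and suspected that it also hurts when inputs are present [20, Section 3.3]. We confirm this for all well-specified models, and show that the opposite sign can be tuned to help everywhere.

**Proposition 2** (Entropy regularization). *The regularizer $r=\lambda H$ has*
$$\mathbb L=\lambda d+\tfrac12\lambda^2\,\theta^\top V\theta,$$
*which is positive for every $\lambda>0$. If the output is discrete and the base measure is counting measure, the plugin strength $f=-2/H$ gives*
$$\mathbb L(\theta)=-\frac{2d}{H(\theta)}<0\qquad\text{for all }\theta.$$

*Proof.* Since $\dot H=-V\theta$, the shrinkage field is $F=-f\theta$. For constant $f=\lambda$, apply (2). In the discrete case $H>0$, and $F=2\theta/H$ has divergence $2d/H+2\theta^\top V\theta/H^2$. The second term equals $\frac12F^\top VF$. ∎

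A negative strength is the confidence penalty of [22]. To leading order it multiplies the estimate by a scalar, as in Copas's shrinkage [6]. For binary logistic regression, including the coin, the gain is at least $2d/\log2$ at every parameter.

### 3.3 Multi-task learning

**Setup.** Take $m$ independent tasks with unrestricted means, so that $D(\theta)=\sum_iD_i(\theta^i)$. By convexity,
$$\tfrac1m\textstyle\prod_iK_t^i\subseteq K_t\subseteq\prod_iK^i_t.$$
Volume dimensions therefore add. By (6), joint regularization can help everywhere exactly when their sum exceeds two. Table 1 applies Corollary 1 to $m$ copies of a one-parameter family with $\phi(y)=y$.

| Reference distribution | $D(\theta)$ | Order of $\lvert K_t\rvert$ for one task | Improvable when |
|---|---|---|---|
| Laplace | $-\log(1-\theta^2)$ | $1$ | never |
| Difference of two Poissons (Skellam) | $\cosh\theta-1$ | $\log t$ | never |
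| Density $\propto e^{-\lvert y\rvert^q}$, $q>1$ | $\asymp\lvert\theta\rvert^{q/(q-1)}$ | $t^{1-1/q}$ | $m>q/(q-1)$ |
| Gaussian | $\theta^2/2$ | $t^{1/2}$ | $m\ge3$ |
| Density $\propto e^{-\cosh y}$ | $\asymp\lvert\theta\rvert\log\lvert\theta\rvert$ | $t/\log t$ | $m\ge2$ |

Table 1: The number of tasks that must be pooled. Orders of growth refer to large arguments and follow from Laplace's method.

**Dependent tasks.** Theorem 2 removes the need for independence. Let $p_0$ be any density on $\mathbb R^d$ that lies between two functions of the form $\alpha\exp\{-\beta\sum_i|y_i|^{q_i}\}$, with $\alpha,\beta>0$ and common exponents $q_i>1$. Then $1+D\asymp1+\sum_i|\theta_i|^{q_i/(q_i-1)}$. The family generated by $p_0$ is thus improvable if and only if
$$\sum_i(1-1/q_i)>1.$$

**The critical case.** Volume growth alone cannot replace the series (5). The following two three-task models both have unrestricted means and $|K_t|\asymp t\log t$. Starting from $t_0=2$, both have $\rho_k\asymp1/\log t_k$.

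- Take two Gaussian tasks and one Skellam task. Then $\|\xi\|_t\asymp(|\xi_1|+|\xi_2|)t^{-1/2}+|\xi_3|t^{-1}\log t$, so $t_{k+1}/t_k$ is bounded. Hence $\log t_k=O(k)$, the series diverges, and the model is not improvable.

- Take one task with density $\propto e^{-\cosh y}$ and two Skellam tasks. The first coordinate vector has $\|e_1\|_t\asymp1/\log t$, so (4) forces $\rho_k=O(2^{-k})$. This model is improvable.

### 3.4 A Liouville theorem

The proof of Theorem 1 never uses the fact that $D$ comes from a probability model. It therefore gives the following result on the linearized Monge–Ampère operator.

**Corollary 2** (Liouville property). *Let $\varphi$ be smooth on $\mathbb R^d$, with $\ddot\varphi\succ0$, $\varphi(0)=0$ and $\dot\varphi(0)=0$. Form (5) from the convex conjugate $D=\varphi^*$. Every positive $C^2$ solution of $\operatorname{tr}\{\ddot\varphi^{-1}\ddot g\}\le0$ on $\mathbb R^d$ is constant if and only if $S(1)=\infty$.*

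*Proof.* The function $D$ is smooth and steep on the open convex set $\dot\varphi(\mathbb R^d)$, and $\dot D$ is the inverse of $\dot\varphi$ [23, Theorem 26.5]. For $h=g\circ\dot D$, the chain rule gives
$$\operatorname{div}(V^{-1}\dot h)=\operatorname{tr}\{\ddot\varphi^{-1}\ddot g\}\circ\dot D.$$
Now apply Theorem 1(a) and (b), using the substitution $r=-2\log h$ and identity (9) below. ∎

## 4 Related work and discussion

**Relationship to second-order admissibility.** Improvability is second-order inadmissibility of maximum likelihood under log loss. Brown [4] discovered the connection between admissibility and recurrence. For second-order risk, Ghosh and Sinha [9] gave an exact integral test in one dimension. DasGupta and Ghosh [7], Levit [19] and Hartigan [13, 14] treated several parameters through elliptic equations. Komaki [17] obtained the corresponding criterion for Bayesian prediction, with sufficient conditions based on negative curvature. It is also known that the critical dimension can vary with the family and the loss [1].

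Our reduction to an energy inequality (Lemma 1) belongs to this tradition and is not new. Such a reduction leaves open whether a given operator is recurrent, and the usual radial tests are one-sided; see [24] for a recent example that they do not decide. Theorem 1 settles this for the operator attached to maximum likelihood in every steep exponential family. We know of no earlier form of it, or of Theorems 2 and 3.

**Relationship to volume tests in analysis.** On a general complete manifold, slow volume growth implies recurrence, but fast growth does not imply transience. The converse is known under nonnegative Ricci curvature, or under volume doubling with a Poincaré inequality [11]. For Hessian metrics, Kolesnikov [16] obtains curvature bounds from log-concavity of the transported measures.

For the linearized Monge–Ampère operator [5], the Green's function estimates of Le [18] and of Gu and Le [12] assume two-sided bounds on the Hessian determinant or a doubling condition. Corollary 2 requires neither. The critical case in Section 3.3 shows that, in this generality, no test using only the order of $|K_t|$ can be exact.

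Our proofs borrow the normalization of sublevel sets from Monge–Ampère theory. They take the cutset and random path methods from electrical networks [21]. Integration of a Hessian along a segment is used to bound distances in [16, Lemma 5.1]. The new ingredients are the levels (4) and the estimates that make the cutset and path bounds agree along them.

**Last remarks.** As in [20], the results describe the $n^{-2}$ term at each fixed parameter, and we do not claim domination at a fixed sample size. We assume a well-specified model throughout. The regularizer in Theorem 1(b) comes from solving a linear elliptic equation and need not be convex. Finding a convex regularizer when one exists, and determining the best dependence of the constants in Theorem 1 on $d$, remain open.

## A Proof of Proposition 1

Let $g(\theta)=\dot r(f(\theta),\theta)$, so that $\dot g=\ddot r+\nabla\dot r\,\dot f$. Differentiating the inverse matrix gives $\sum_i\partial_i(V^{-1})_{ij}=2\mathcal B_j$. Thus
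$$\operatorname{div}F=\operatorname{tr}\{\dot gV^{-1}\}+2\mathcal B^\top g,$$
and (1) equals (2).

For the direct derivation, suppose there are no inputs. Let $\bar\phi$ be the sample mean of the sufficient statistic, and let $\mu=\dot A(\theta)$. Let $E_n$ be the event that $\bar\phi$ lies in a small fixed ball about $\mu$. Its complement has exponentially small probability.

By the implicit function theorem, the regularized estimate is $\hat\theta_n^0-F(\hat\theta^0_n)/n+O(n^{-2})$, uniformly on $E_n$. The gradient of the expected risk at $\hat\theta_n^0$ is $\bar\phi-\mu$. The change in expected risk on $E_n$ is therefore
$$-\tfrac1n(\bar\phi-\mu)^\top F(\hat\theta_n^0)+\tfrac1{2n^2}F(\theta)^\top V(\theta)F(\theta)+O(n^{-2}|\bar\phi-\mu|+n^{-3}).$$
Substitute $F(\hat\theta_n^0)=F+\dot FV^{-1}(\bar\phi-\mu)+O(|\bar\phi-\mu|^2)$. Since $\bar\phi$ has mean $\mu$ and covariance $V/n$, the expectation over $E_n$ is $n^{-2}\mathbb L_F(\theta)+O(n^{-5/2})$. ∎

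## B Preliminary lemmas

For a Lipschitz function $u$ with compact support in $\Theta$, define the energy
$$J(u)\overset{\rm def}{=}\int_\Theta\dot u^\top V^{-1}\dot u\,d\theta.$$

**Lemma 1.**

*(a) Every $C^1$ field $F$ satisfies $-\int\mathbb L_F\,u^2\le2J(u)$.*

*(b) Let $w>0$ be smooth, and suppose that $\int wu^2\le J(u)$ for all $u\in C_c^\infty(\Theta)$. Then some smooth non-random regularizer has $\mathbb L=-w$.*

*Proof.* (a) Integrate by parts and complete the square:
$$-\int\mathbb L_Fu^2=\int\big(-2u\,\dot u^\top F-\tfrac12u^2F^\top VF\big)\le2J(u).$$

(b) For $h>0$, the regularizer $r=-2\log h$ has $F=-2V^{-1}\dot h/h$, and (2) becomes
$$\mathbb L_F=2\operatorname{div}(V^{-1}\dot h)/h. \tag{9}$$
We need a positive solution of $2\operatorname{div}(V^{-1}\dot h)+wh=0$, which we obtain by the standard exhaustion argument [8].

Let $\Omega_j\uparrow\Theta$ be smooth connected domains that contain $0$ and have compact closure in $\Theta$. The form $2J(u)-\int wu^2$ is at least $J(u)$, so it is coercive on $H_0^1(\Omega_j)$. The equation therefore has a solution $h_j$ on $\Omega_j$ with boundary value $1$. Testing against its negative part shows that $h_j\ge0$, and the strong maximum principle gives $h_j>0$. By Harnack's inequality and interior estimates, a subsequence of $h_j/h_j(0)$ converges to a smooth positive solution on $\Theta$. ∎

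Let $Q_t$ be the closure of $K_t-K_t$. Its support function is $t\|\cdot\|_t$. Let $z_t$ be the centroid of $K_t$, and put $\epsilon=1/(2d+4)$.

**Lemma 2.**

*(a) We have $z_t+2\epsilon Q_t\subseteq K_t$ and $|K_t|\le|Q_t|\le C|K_t|$. The same holds for any bounded convex set with nonempty interior.*

*(b) Let $s\ge t_k$, with $s\le t_{k+1}$ if $t_{k+1}$ exists. Then $\|\xi\|_s\ge\frac12\|\xi\|_{t_k}$ for some $\xi\ne0$, and $s/|K_s|\le C\rho_k$.*

*(c) If $\theta+\epsilon(a/s)Q_s\subseteq K_a$ for some $a,s>0$, then $\|\dot D(\theta)\|_s\le1/\epsilon$.*

*Proof.* (a) A convex body $K$ with centroid $0$ satisfies $-K\subseteq dK$ [25]. Hence $K-K\subseteq(d+1)K$. Since $2\epsilon<1/(d+1)$, the set $2\epsilon(K-K)$ lies in the interior of $K$. Apply this to the closure of $K_t-z_t$.

(b) By (3), the function $s\mapsto\max_{\xi\ne0}\|\xi\|_s/\|\xi\|_{t_k}$ is continuous. It starts at $1$ and first reaches $\frac12$ at $t_{k+1}$, if at all. This gives $\xi$, which we take to be a unit vector.

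Let $\alpha$ be the $(d-1)$-dimensional volume of $Q_{t_k}\cap\xi^\perp$, with $\alpha=1$ if $d=1$. Among parallel sections of a symmetric convex body, the central one is largest. Thus $|Q_{t_k}|\le2\alpha t_k\|\xi\|_{t_k}$. On the other hand, $Q_s$ contains a double cone over this section with volume $2\alpha s\|\xi\|_s/d$. It follows that
$$|Q_s|\ge \frac{s}{2d\,t_k}|Q_{t_k}|,$$
and (a) converts this into the claim.

(c) For $q\in Q_s$, convexity and $D(\theta)\ge0$ give $\epsilon(a/s)\dot D(\theta)^\top q\le a$. Take the supremum over $q$. ∎

## C Proof of Theorem 1

We first construct cutoff functions of small energy, which prove (a) and (c). We then prove a matching lower bound on the energy, which gives (b).

### C.1 Upper bound on the gain

Let $\chi(x)=\min\{1,(2-2x)_+\}$.

**Lemma 3.** *Let $K\supseteq K_s$ be bounded and convex, and put $\|\xi\|=s^{-1}\sup_{\theta,\theta'\in K}\xi^\top(\theta-\theta')$. Then $u=\chi(\|\dot D\|)$ is Lipschitz, has compact support in $\Theta$, and satisfies $J(u)\le C|K|/s$.*

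*Proof.* Suppose $D(\theta)\ge s$. The point $\theta'=s\theta/D(\theta)$ lies in $K_s$, as does $0$. Since $\dot D(\theta)^\top\theta\ge D(\theta)$, we have $\dot D(\theta)^\top\theta'\ge s$. Hence $\|\dot D(\theta)\|\ge1$ and $u(\theta)=0$.

So $\{u>0\}$ is a subset of $K_s$ on which $\dot D$ is bounded. By steepness, its closure is compact in $\Theta$. As $u$ is locally Lipschitz, it is Lipschitz.

A linear change of parameters leaves $\|\dot D\|$ unchanged, and it multiplies $J(u)$ and $|K|$ by the same factor. By John's theorem, we may assume that the closure of $K-K$ lies between the centered balls of radii $1$ and $\sqrt d$. Then
$$|K|\ge c,\qquad K\subseteq[-\sqrt d,\sqrt d]^d,\qquad |\xi|\le s\|\xi\|\le\sqrt d\,|\xi|.$$

Write $u=G\circ\dot D$. The function $G$ has Lipschitz constant at most $2\sqrt d/s$ and vanishes for $|\xi|\ge s$. Because $\dot D$ is a diffeomorphism onto its image, $\dot u=V\dot G(\dot D)$ almost everywhere. Therefore
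$$J(u)\le\frac{4d}{s^2}\int_{K_s\cap\{|\dot D|\le s\}}\operatorname{tr}V\le\frac{4d}{s^2}\sum_{i=1}^d\int_{K_s\cap\{|\partial_iD|\le s\}}\partial_i^2D.$$
Along a line parallel to the $i$th axis, $\partial_iD$ is increasing. Each such line thus contributes at most $2s$ to the $i$th integral. Fubini's theorem gives $J(u)\le C/s\le C|K|/s$. ∎

Let $u_k=\chi(\|\dot D\|_{t_k})$, so that $J(u_k)\le C/\rho_k$. The gradient of $u_k$ vanishes almost everywhere outside $\{\frac12<\|\dot D\|_{t_k}<1\}$. By (4), these sets are disjoint. For indices $j\le N$ of existing levels, set
$$u=\frac{\sum_{k=j}^N\rho_ku_k}{\sum_{k=j}^N\rho_k}.$$
Then $J(u)\le C/\sum_{k=j}^N\rho_k$, and $u=1$ on $\Gamma_j=\{\|\dot D\|_{t_j}\le\frac12\}$. If $\mathbb L_F\le0$ on $\Theta$, we apply Lemma 1(a) and let $N$ increase to obtain
$$\int_{\Gamma_j}(-\mathbb L_F)\le\frac{C}{S(t_j)}. \tag{10}$$

*Proof of (a).* If $S(t)=\infty$, there are infinitely many levels and every $S(t_j)$ is infinite. The sets $\Gamma_j$ increase to $\Theta$, so (10) gives $\mathbb L_F\equiv0$. Next,
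$$\mathbb L_{F/2}=\tfrac12\mathbb L_F-\tfrac18F^\top VF=-\tfrac18F^\top VF\le0.$$
The same argument applied to $F/2$ shows that this vanishes. Hence $F=0$. ∎

*Proof of (c).* Let $B_0=z_t+\frac\epsilon4Q_t$. By Lemma 2, we have $B_0\subseteq K_t$, $|B_0|\ge c|K_t|$, and $\|\dot D\|_t\le1/\epsilon$ on $B_0$. Since $2^{-k_0}/\epsilon\le\frac12$, the set $B_0$ is contained in $\Gamma_{k_0}$. Now apply (10). ∎

### C.2 Lower bound on the gain

Write $u_B$ for the average of $u$ over a set $B$, and keep $B_0$ as above.

**Lemma 4.** *If $S(t)<\infty$, then $u_{B_0}^2\le C\,S(t)J(u)$ for all $u\in C_c^\infty(\Theta)$.*

*Proof.* Fix $T>t$, and let $N$ be the last index with $t_N<T$. Put $s_k=t_k$ for $k\le N$, and $s_{N+1}=T$. We will place a set $B_k$ inside each $K_{s_k}$ and compare consecutive averages along random segments.

*Step 1: the sets.* For $0\le k\le N$, let $\tau_k=s_{k+1}/s_k$. Lemma 2(b) provides $\xi_k$ with
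$$s_k\|\xi_k\|_{s_k}=1,\qquad\omega_k\overset{\rm def}{=}s_{k+1}\|\xi_k\|_{s_{k+1}}\ge\tau_k/2.$$
Choose its sign so that $\xi_k^\top z_{s_{k+1}}\ge0$. Pick $q_k\in Q_{s_{k+1}}$ with $\xi_k^\top q_k=\omega_k$, and set
$$B_{k+1}=z_{s_{k+1}}+\tfrac\epsilon2q_k+\tfrac\epsilon4Q_{s_{k+1}}.$$
By construction,
$$\xi_k^\top\theta\ge\epsilon\omega_k/4\ge\epsilon\tau_k/8\qquad\text{for }\theta\in B_{k+1}. \tag{11}$$
By Lemma 2(a), for $0\le k\le N+1$,
$$B_k+\epsilon Q_{s_k}\subseteq K_{s_k},\qquad|B_k|\ge c|K_{s_k}|. \tag{12}$$

For the next three steps, fix $k\le N$. Let $U$, $U'$ and $a$ be independent and uniform on $B_k$, $B_{k+1}$ and $[0,1]$, respectively. Put $v=U'-U$ and $\vartheta=U+av$.

*Step 2: the density of $\vartheta$.* On $\{a\ge\frac12\}$, condition on $(a,U)$. The conditional density of $\vartheta$ is at most $2^d/|B_{k+1}|$.

On $\{a<\frac12\}$, condition on $(a,U')$. The conditional density at $\theta$ is at most $2^d/|B_k|$, and it vanishes unless
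$$\theta-aU'\in(1-a)B_k\subseteq K_{s_k}.$$
The image of $K_{s_k}$ under $\xi_k^\top$ is an interval of length one. For fixed $\theta$ and $U'$, (11) therefore confines $a$ to an interval of length at most $8/(\epsilon\tau_k)$.

Adding the two cases, and using (12) and Lemma 2(b), the density of $\vartheta$ is at most
$$\frac{C}{|K_{s_{k+1}}|}+\frac{C}{\tau_k|K_{s_k}|}\le\frac{C\rho_k}{s_{k+1}}. \tag{13}$$

*Step 3: the location of $\vartheta$.* Define the increasing sets
$$G_j=\{\|\dot D\|_{s_j}\le1/\epsilon\},\qquad0\le j\le N+1,$$
and let $G_{-1}=\emptyset$. Put $W=Q_{s_{k+1}}/s_{k+1}$, which is contained in $Q_{s_k}/s_k$ by (3). By (12),
$$U+\epsilon s_kW\subseteq K_{s_k},\qquad U'+\epsilon s_{k+1}W\subseteq K_{s_{k+1}}.$$
With $\bar s=(1-a)s_k+as_{k+1}$, convexity of $D$ gives $\vartheta+\epsilon\bar sW\subseteq K_{\bar s}$. Lemma 2(c) then shows that $\vartheta\in G_{k+1}$.

*Step 4: the Fisher information along the segment.* For fixed $U$ and $U'$, the function $a\mapsto v^\top\dot D(U+av)$ is nondecreasing, with derivative $v^\top V(\vartheta)v$. Suppose that $\vartheta\in G_j$, where $j\le k+1$. Since $v\in Q_{s_{k+1}}$, (3) and (4) give
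$$|v^\top\dot D(\vartheta)|\le s_{k+1}\|\dot D(\vartheta)\|_{s_{k+1}}\le s_{k+1}2^{j-k}/\epsilon.$$
The derivative of a nondecreasing function integrates to at most $2M$ over the set where its absolute value is at most $M$. Hence
$$\mathbb E\big[\mathbf 1\{\vartheta\in G_j\}\,v^\top V(\vartheta)v\big]\le C\,s_{k+1}2^{j-k}. \tag{14}$$

*Step 5: summation.* Let $e_j$ be the integral of $\dot u^\top V^{-1}\dot u$ over $G_j\setminus G_{j-1}$, so that $\sum_je_j\le J(u)$. The fundamental theorem of calculus gives
$$u_{B_{k+1}}-u_{B_k}=\mathbb E[\dot u(\vartheta)^\top v].$$
By Step 3, we can split this expectation over the events $\{\vartheta\in G_j\setminus G_{j-1}\}$ with $j\le k+1$. On each event, use $|\dot u^\top v|^2\le(\dot u^\top V^{-1}\dot u)(v^\top Vv)$ and the Cauchy–Schwarz inequality. Bounding the two factors by (13) and (14) yields
$$|u_{B_{k+1}}-u_{B_k}|\le C\sum_{j=0}^{k+1}2^{(j-k)/2}\sqrt{\rho_ke_j}.$$

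Now sum over $k$. For each fixed value of $k-j\ge-1$, the terms $\sqrt{\rho_ke_j}$ add up to at most $\sqrt{S(t)J(u)}$. The weights $2^{(j-k)/2}$ are summable over these values, so
$$|u_{B_0}-u_{B_{N+1}}|\le C\sqrt{S(t)J(u)}.$$
Finally, (12) and Lemma 2(b) give $|B_{N+1}|\ge cT/\rho_N\ge cT/S(t)$. Since $u$ is integrable, $u_{B_{N+1}}\to0$ as $T\to\infty$. ∎

*Proof of (b).* We use the Brascamp–Lieb inequality [3, 2]. It states that if a probability density on an open convex set is proportional to $e^{-\Phi}$, with $\Phi\in C^2$ and $\ddot\Phi\succ0$, then
$$\operatorname{Var}(u)\le\mathbb E[\dot u^\top\ddot\Phi^{-1}\dot u].$$

Take $\Phi=D/t$. Since $|K_{st}|\le\max\{1,s^d\}|K_t|$, the normalizing constant satisfies
$$Z=\int_0^\infty e^{-s}|K_{st}|\,ds\le C|K_t|.$$
Let $\bar u$ be the mean of $u$ under this density. Because $e^{-D/t}\le1$,
$$\int(u-\bar u)^2e^{-D/t}\le tJ(u). \tag{15}$$
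On $B_0$ we have $e^{-D/t}\ge e^{-1}$. Jensen's inequality and (15) thus give
$$(u_{B_0}-\bar u)^2\le C\,tJ(u)/|K_t|\le C\,S(t)J(u).$$
Together with Lemma 4, this shows that $\bar u^2\le CS(t)J(u)$. Using (15) again, and $t\le|K_t|S(t)$,
$$\int u^2e^{-D/t}\le tJ(u)+Z\bar u^2\le C\,|K_t|\,S(t)\,J(u).$$
Lemma 1(b) completes the proof. ∎

## D Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* By (3) and (4), there are infinitely many levels exactly when $\operatorname{diam}K_t=o(t)$. This says that $D$, extended by $+\infty$ outside $\Theta$, grows superlinearly. Equivalently, its convex conjugate is finite on $\mathbb R^d$. For steep $D$, the interior of the domain of the conjugate is $\dot D(\Theta)$ [23, Theorem 26.5]. So there are infinitely many levels if and only if the means are unrestricted.

In case (a), the series (5) therefore has finitely many terms.

In case (b), take $t_0=2$. The intervals $(t_k/2,t_k)$ are disjoint, and $\rho_k\le2\int_{t_k/2}^{t_k}ds/|K_s|$. Hence the series converges.

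In case (c), every $s\ge t_0$ lies in some interval $[t_k,t_{k+1}]$, where $s/|K_s|\le C\rho_k$ by Lemma 2(b). If the series converged, we would have $\rho_k\to0$ and so $|K_s|/s\to\infty$, contrary to the hypothesis. ∎

*Proof of Theorem 2.* Suppose that model 1 is not improvable. Form its levels $t_k$, its norms and its terms $\rho_k$, starting from $t_0=2a$. Theorem 1 gives $\sum_k\rho_k=\infty$.

The hypothesis implies that $K^{(2)}_{t_k/(2a)}\subseteq K^{(1)}_{t_k}$. Apply Lemma 3 in model 2, with $s=t_k/(2a)$ and $K=K^{(1)}_{t_k}$. The functions
$$u_k=\chi\big(2a\|\dot D_2\|_{t_k}\big)$$
then have energy at most $Ca/\rho_k$ in model 2. The norms $2a\|\cdot\|_{t_k}$ still halve from each level to the next. The derivation of (10) and the proof of Theorem 1(a) therefore apply to these functions, with $Ca$ in place of $C$. Thus model 2 is not improvable. ∎

## E Proof of Theorem 3

### E.1 The guarantee

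Since $\dot r=\lambda V\theta$, the shrinkage field is $F=2\theta/(y_0+\eta)$, where $\eta=2d/\gamma_d$. We will see below that $y_0\ge0$. By (2),
$$-\mathbb L=\frac{2(P+d\eta)}{(y_0+\eta)^2},\qquad P\overset{\rm def}{=}d\,y_0-\theta^\top\dot y_0-\theta^\top V\theta.$$
We have $\theta^\top\dot b=2b$ and $\theta^\top\dot\psi=\psi+\theta^\top V\theta$. The Fisher information therefore cancels, leaving
$$P=y_0-2D\quad(d=3),\qquad P=2d\,b-(d-1)\psi\quad(d\ge4).$$

At $\theta=0$, the gain equals $\gamma_d$. For $\theta\ne0$, put $p=\psi/b$. Convexity and (7) give
$$D(\theta)+(p-1)\psi(\theta)\le D(p\theta)\le p^2b(\theta)/2.$$
Rearranging,
$$|p-1|\le\kappa\overset{\rm def}{=}\sqrt{1-2D/b}\le1.$$
We claim that $y_0>0$ and
$$P\ge\frac{\gamma_d\,y_0^2}{2b}. \tag{16}$$

For $d=3$, we have $y_0/b-2=\kappa^2/2-(p-1)$, which lies in $[-\kappa,2\kappa]$. Thus $y_0\ge b$. Inequality (16) is equivalent to $(y_0/b-2)^2\le4\kappa^2$, so it holds.

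For $d\ge4$, we have $y_0/b=\frac{2d}{d-2}-p>0$. Inequality (16) becomes
$$2d-(d-1)p\ge\frac{(d-2)^2}{2d}\Big(\frac{2d}{d-2}-p\Big)^2,\qquad0\le p\le2.$$
The left side is linear in $p$ and the right side is convex, so it suffices to check the endpoints. There is equality at $p=0$, and at $p=2$ the inequality reads $2\ge8/d$.

By the Cauchy–Schwarz inequality and (16),
$$(y_0+\eta)^2\le\Big(\frac{\gamma_dy_0^2}{2b}+d\eta\Big)\Big(\frac{2b}{\gamma_d}+\frac\eta d\Big)\le(P+d\eta)\,\frac{2(1+b)}{\gamma_d}.$$
This proves (8).

### E.2 The converse

We may assume that $\gamma>0$. By Lemma 1(a), the assumed bound implies that
$$\gamma\int\frac{u^2}{1+\sigma^2|\theta|^2}\le2J(u) \tag{17}$$
in every model satisfying (7).

In the standard Gaussian model, dilating $u$ in (17) gives $\gamma\int u^2/|\theta|^2\le2\int|\dot u|^2$. The best constant $c'$ in Hardy's inequality $c'\int u^2/|\theta|^2\le\int|\dot u|^2$ is $(d-2)^2/4$. Hence $\gamma\le(d-2)^2/2$.

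For the second bound, let the reference distribution be uniform on the unit sphere with probability $e^{-L}$, and equal to $0$ otherwise. We will let $L\to\infty$. Here $D(\theta)=g(|\theta|)$, with
$$g(x)=\log\big(1+e^{-L}(M(x)-1)\big),$$
where $M$ is the moment generating function of one coordinate on the sphere. It satisfies $1\le M(x)\le\cosh x$ and $x^{-1}\log M(x)\to1$ as $x\to\infty$.

For $x\le L/2$, we have $g(x)\le e^{-L/2}x^2/2$. For $x\ge L/2$,
$$g(x)\le\log2+(x-L)_+\le x^2\Big(\frac{4\log2}{L^2}+\frac1{4L}\Big).$$
So (7) holds with $\sigma^2=(1+o(1))/(2L)$.

The convex functions $s\mapsto g(Ls)/L$ converge to $(s-1)_+$. Therefore $g'(Ls)$ tends to $0$ for $0<s<1$ and to $1$ for $s>1$. Fix $\beta\in(0,1)$, and take
$$u(\theta)=\big(1-g'(|\theta|)/\beta\big)_+.$$
This function is supported in the ball of radius $R$ determined by $g'(R)=\beta$, and $R/L\to1$.

Let $\omega$ be the area of the unit sphere. The radial eigenvalue of $V$ is $g''$, so
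$$J(u)=\frac{\omega}{\beta^2}\int_0^Rg''(x)x^{d-1}\,dx\le\frac{\omega R^{d-1}}{\beta}.$$
By Fatou's lemma,
$$\liminf_{L\to\infty}L^{1-d}\int\frac{u^2}{1+\sigma^2|\theta|^2}\ge2\omega\int_0^1s^{d-3}\,ds=\frac{2\omega}{d-2}.$$
Substituting into (17) gives $\gamma\le(d-2)/\beta$. Letting $\beta\uparrow1$ completes the proof. ∎
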